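# The approximability of pipeline mapping on hierarchical platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mapping of a pipeline workflow onto processors that differ in speed and in link bandwidth, under the one-port model. We concentrate on hierarchical platforms, such as trees of switches, where two processors communicate at the bandwidth of the slowest link between them. Let $N$ be the number of stages and processors, and $\rho$ the ratio of the largest speed to the smallest. For interval mappings, we approximate the period within $O(\rho\log^2N)$ in polynomial time and within $O(\rho\log^2N/\log\log N)$ in quasi-polynomial time, losing only a constant factor on the latency. Under the Exponential Time Hypothesis, the second ratio is optimal for quasi-polynomial algorithms, up to a constant independent of $\rho$, for every fixed $\rho$. With unrestricted speeds, a ratio $N^{1-\varepsilon}$ is NP-hard to achieve. The factor $\rho$ is due to the interval rule: if a processor may receive $O(\log^2N)$ intervals, a polynomial algorithm matches any interval mapping within $O(\log^2N)$ on the period and a constant on the latency, for arbitrary speeds.

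## 1 Introduction

A pipeline workflow applies a fixed sequence of stages to a stream of data sets. A mapping of the stages onto processors is judged by two criteria. The period is the time between consecutive data sets, and the latency is the time that one data set spends in the system. The usual rule is to use an *interval mapping*, which gives each processor at most one block of consecutive stages.

Benoit, Rehn-Sonigo and Robert [3] studied this bi-criteria problem with different speeds and identical links. They proved it NP-hard and designed heuristics. They left open the case where the links also differ, pointing out that it appears difficult even with one criterion. To our knowledge, no nontrivial approximation guarantee for the period has since been given in this case.

Their platform model suggests where to look for structure. Two processors may be joined by a path of physical links, and the slowest link then sets the bandwidth. In a tree of switches, or in any network routed along widest paths, this rule splits the platform into nested clusters. We call such platforms *hierarchical*. As in [3], contention arises only at the ports of the processors. We leave out transfers with the outside world.

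The objective of this paper is to determine how well pipelines can be mapped onto these platforms. Let $N$ be the total number of stages and processors, and $\rho$ the ratio of the extreme speeds. We obtain the following results.

- **Interval mappings.** On hierarchical platforms, the period can be approximated within $O(\rho\log^2N)$ in polynomial time, and within $O(\rho\log^2N/\log\log N)$ in quasi-polynomial time. Both algorithms respect a latency bound up to a factor 8 (Theorem 4).
- **A matching lower bound.** Under the Exponential Time Hypothesis (ETH), the second ratio is optimal for quasi-polynomial algorithms, for every fixed $\rho$ (Theorem 1). With unrestricted speeds, a ratio $N^{1-\varepsilon}$ is NP-hard to achieve (Theorem 2).
- **General mappings.** Without the interval rule, the best quasi-polynomial ratio for the period under ETH is $\Theta(\log^2N/\log\log N)$. The upper bound holds on every platform. The lower bound holds already for identical stage weights and identical processors on a hierarchical platform (Theorems 1 and 3).
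- **Few intervals per processor.** On hierarchical platforms with arbitrary speeds, $O(\log^2N)$ intervals per processor suffice to compete with any interval mapping. In polynomial time we build an explicit schedule that loses $O(\log^2N)$ on the period and a constant on the latency (Theorem 5).

For polynomial algorithms, a factor $\log\log N$ remains between our upper and lower bounds.

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 discusses earlier work and the origin of the tools that we use. Section 6 concludes.

## 2 Framework

**Applicative framework.** There are $n$ stages. Stage $i$ performs $w_i>0$ operations and sends $\delta_i\ge0$ units of data to stage $i+1$. We set $\delta_0=\delta_n=0$ and $W=\sum_iw_i$.

**Target platform.** There are $p$ processors. Processor $u$ has speed $s_u>0$, and $\rho=s_{\max}/s_{\min}$. Distinct processors $u,v$ communicate at bandwidth $b_{u,v}=b_{v,u}>0$. Let $d(u,v)=1/b_{u,v}$ and $d(u,u)=0$. The platform is *hierarchical* if
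$$d(u,v)\le\max\{d(u,x),d(x,v)\}\qquad\text{for all }u,v,x. \tag{1}$$
This holds whenever $b_{u,v}$ is the smallest bandwidth on a widest path from $u$ to $v$ in some network.

A processor does one thing at a time: it computes, sends or receives. A communication occupies both of its ends. All data are rational, $N=n+p$, and logarithms are binary.

**Bi-criteria mapping problem.** A (general) *mapping* $a$ assigns a processor $a(i)$ to each stage $i$. Its *intervals* are the maximal blocks of consecutive stages on the same processor. It is an *interval mapping* if no processor has two intervals.

Let $c_i=\delta_i\,d(a(i),a(i+1))$, with $c_0=c_n=0$, and let $\Lambda(a)=\sum_iw_i/s_{a(i)}$ be the total computing time. Define
$$T_{\rm period}(a)=\max_u\sum_{i:\,a(i)=u}\Big(c_{i-1}+\frac{w_i}{s_u}+c_i\Big),\qquad T_{\rm latency}(a)=\Lambda(a)+\sum_ic_i .$$
We call these the period and the latency of $a$. For interval mappings, they are the expressions of [3] with link-dependent bandwidths. For other mappings, they are lower bounds on what any schedule achieves. The following standard construction gives an actual schedule.

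**Lemma 1.** *A mapping with $m$ intervals and $T_{\rm period}\le P$ has a periodic schedule of period $2P$ in which every data set has response time at most $4mP$.*

*Proof.* There are $2m-1$ operations, each needing one or two processors. Schedule one copy of each greedily, ignoring precedence. An operation waits only while one of its processors is busy with another operation, so all finish by time $2P$. Repeat this round every $2P$ time units, and let a data set undergo one operation per round. ∎

## 3 Complexity results

The lower bounds come from a problem of packing one family of nested clusters into another. We first prove a gap for this problem, and then translate it into pipelines.

### 3.1 Packing hierarchies

**Definition 1.** A *hierarchy* is a finite set $X$ with an integer-valued metric $\lambda$, called the *level*, that satisfies inequality (1). Its *height* is the largest level. Its *$j$-classes* are the equivalence classes of the relation $\lambda\le j$.

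A *packing* of $X$ into a hierarchy $Y$ is a map $f$ with $\lambda(f(x),f(x'))\le\lambda(x,x')$ for all $x,x'$. Its *congestion* is $\max_y|f^{-1}(y)|$. We write $\operatorname{cong}(X,Y)$ for the least congestion of a packing.

We use the following *substitution* twice. Fix $g$, and replace every element $x$ of $X$ and of $Y$ by a hierarchy $Z_x$ of height at most $g$. Put the elements of $Z_x$ and $Z_{x'}$, for $x\ne x'$, at level $g+\lambda(x,x')$. The sets $Z_x$ are then the $g$-classes. Hence a packing between the new hierarchies is exactly a packing $f$ of $X$ into $Y$ together with a packing of each $Z_x$ into $Z_{f(x)}$.

We need a small family of sets that detects imbalance in any sparse vector. Write $\eta(F)=\sum_{x\in F}\eta(x)$.

**Lemma 2.** *Let $U\ge2$ and $M\ge1$ be integers, and let $t$ be a power of two. There is a family $\mathcal F$ of at most $(2M\log U)^{O(1)}2^{O(t)}$ subsets of $\{1,\dots,U\}$, containing $\emptyset$, with the following property. If $\eta:\{1,\dots,U\}\to\{-1,0,1,2\}$ has $m\le M$ nonzero values, then some $F\in\mathcal F$ satisfies*
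$$|\eta(F)|\ge\frac{m}{2\sqrt{3m/t+4}} .$$
*The family can be built in time polynomial in $U$, $M$ and $2^t$.*

*Proof.* Let $r=\lceil M^2\log U\rceil$. For each prime $q$ among the first $r$ primes, take the smallest field $\mathbb F$ of characteristic two with at least $\max(q,2t)$ elements. Identify the residues modulo $q$ with distinct elements of $\mathbb F$. Fix a map $\pi:\mathbb F\to\{1,\dots,t\}\times\{\pm1\}$ whose fibres have equal size.

For each polynomial $g$ of degree at most three over $\mathbb F$, let $\psi(x)=\pi(g(x\bmod q))$. Put $\psi^{-1}(J)$ in $\mathcal F$ for every subset $J$ of $\{1,\dots,t\}\times\{\pm1\}$. The $r$-th prime is polynomial in $r$, which gives the bounds on size and time.

Now fix $\eta\ne0$. The product of the pairwise differences of its support is less than $2^r$. So for one of our primes $q$, the support has distinct residues. For this $q$ and a random $g$, the values of $\psi$ on the support are uniform and four-wise independent. Let
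$$S_j=\eta(\psi^{-1}(j,+1))-\eta(\psi^{-1}(j,-1)),\qquad v=\frac1t\sum_x\eta(x)^2\ge\frac mt .$$
Then $\mathbb E S_j^2=v$ and $\mathbb E S_j^4\le3v^2+4v$. Hölder's inequality gives
$$\mathbb E|S_j|\ge\frac{(\mathbb E S_j^2)^{3/2}}{(\mathbb E S_j^4)^{1/2}}\ge\frac v{\sqrt{3v+4}},$$
and the last expression increases with $v$. Thus some $g$ has $\sum_j|S_j|\ge m/\sqrt{3m/t+4}$. The absolute values of the sums of $\eta$ over the $2t$ fibres of $\psi$ add up to at least this quantity. Take for $F$ either the union of the fibres with positive sum or the union of those with negative sum. ∎

Petrank [16] proved that, for some constant $0<\gamma\le1$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\gamma$ of the edges monochromatic.

Extend each edge to a triple by adding a private vertex, and add three more vertices $z_0,z_1,z_2$. We get a *triple system* with a set $V$ of $\nu$ vertices and a set $E$ of at most $\nu$ triples. A colouring $V\to\{0,1,2\}$ is *anchored* if it gives colour $c$ to $z_c$ for each $c$. A triple is *rainbow* if it receives three different colours. It is NP-hard to distinguish two cases:

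- *positive:* some anchored colouring makes every triple of $E$ rainbow;
- *negative:* every colouring leaves at least $\gamma|E|$ triples non-rainbow.

In the next lemma, every element of a hierarchy has a type. A packing is *typed* if it preserves types.

**Lemma 3.** *Let $\nu$ be large enough, and let $h$ be an integer with $4\log\nu\le h\le\nu$. From a triple system one can build, in time $\nu^{O(h)}$, an integer $M=\Theta(h^2\log\nu)$ and hierarchies $X_0,Y_0$ with types, of height at most $h+1$, with $|X_0|\ge\nu^h$. In the positive case there is an injective typed packing of $X_0$ into $Y_0$. In the negative case every typed packing has congestion greater than $M$.*

*Proof.* Let $t$ be the power of two with $\log\nu\le t<2\log\nu$. Put $\alpha=\gamma/81$ and $M=\lfloor\alpha^2h^2t/4\rfloor$. Number the words over $V$ of length less than $h$ by distinct integers up to $U=\nu^h$, and take $\mathcal F$ from Lemma 2.

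A *rule* is a pair $(e,F)\in E\times\mathcal F$. It assigns the triple $e$ to the words in $F$, and the triple $\{z_0,z_1,z_2\}$ to all other words. There are $\nu^{O(1)}$ rules.

A *scenario* is a sequence of $h$ rules. A word $x_1\cdots x_i$ is *live* in a scenario if, for each $j\le i$, the letter $x_j$ belongs to the triple that the $j$-th rule assigns to $x_1\cdots x_{j-1}$.

The elements of both hierarchies are pairs, and the type of a pair is its second component.

- $X_0$ contains $(x,\sigma)$ for every scenario $\sigma$ and every $x\in V^h$ live in $\sigma$. It also contains an *anchor* $(x,x)$ for every $x\in V^h$.
- $Y_0$ contains $(y,\sigma)$ for every scenario $\sigma$ and every $y\in\{0,1,2\}^h$. It also contains $(y,x)$ for all $y\in\{0,1,2\}^h$ and $x\in V^h$ such that $x_i=z_c$ implies $y_i=c$.

Two distinct pairs are at level $1+h-l$, where $l$ is the length of the longest common prefix of their first components. Both hierarchies have size $\nu^{O(h)}$.

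Suppose first that the system is positive, with colouring $\chi$. Apply $\chi$ letter by letter to the first component of each pair. This is a typed packing. If two distinct words are live in the same scenario, then at their first difference the two letters belong to a common triple, and so get different colours. Each anchor is alone in its type. The packing is therefore injective.

Suppose now that the system is negative, and consider a typed packing. The pairs with first component $x$ form a 1-class, so their images have a common first component $\varphi(x)$. The map $\varphi$ is defined on all of $V^h$, because of the anchors. It does not shorten common prefixes, so it extends to shorter words, and we can write
$$\varphi(xv)=\varphi(x)\,\chi_x(v)\qquad(v\in V,\ |x|<h)$$
for some colourings $\chi_x$. The permitted images of the anchors force every $\chi_x$ to be anchored.

We choose the rules of a scenario $\sigma$ and the letters of a word $y$ one at a time. After $i$ steps, let $S_i$ be the set of live words of length $i$ whose image under $\varphi$ is $y_1\cdots y_i$. Let $m_i=|S_i|$, so that $m_0=1$.

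For a triple $e$ and a colour $c$, put $\eta_c(x)=|e\cap\chi_x^{-1}(c)|-1$ for $x\in S_i$, and $\eta_c(x)=0$ otherwise. Since the colourings are anchored, choosing the rule $(e,F)$ and the letter $c$ gives
$$m_{i+1}=m_i+\eta_c(F),\qquad\text{where}\qquad\eta_0(F)+\eta_1(F)+\eta_2(F)=0. \tag{2}$$
If $m_i>M$, choose $F=\emptyset$, so that $m_{i+1}=m_i$.

Otherwise, by averaging, some $e\in E$ is non-rainbow under $\chi_x$ for at least $\gamma m_i$ words $x\in S_i$. For this $e$, some $\eta_c$ has between $\gamma m_i/3$ and $M$ nonzero values. Let $F$ be the set that Lemma 2 provides for $\eta_c$. By (2), some colour $c'$ has $\eta_{c'}(F)\ge|\eta_c(F)|/2$. Choosing $(e,F)$ and $c'$, we obtain
$$m_{i+1}\ge m_i+\frac{\gamma m_i}{12\sqrt{m_i/t+4}} .$$
In particular $m_{i+1}\ge m_i+1$. If $m_i\ge t$, the increase is at least $\gamma\sqrt{m_it}/27=3\alpha\sqrt{m_it}$, and hence
$$\sqrt{m_{i+1}}\ge\sqrt{m_i}+\alpha\sqrt t .$$

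Assume that $m_h\le M$. Then every step was of the second kind. So $m_t>t$, and since $h\ge2t$,
$$\sqrt{m_h}>(h-t)\alpha\sqrt t\ge\alpha h\sqrt t/2\ge\sqrt M,$$
a contradiction. Thus $m_h>M$. All the pairs $(x,\sigma)$ with $x\in S_h$ are sent to $(y,\sigma)$, which proves the lemma. ∎

Our platforms have no types. We show next that types can be encoded by cluster sizes.

**Lemma 4.** *Let $X_0,Y_0$ have at most $2^k$ types, with $k\ge1$, and let $M\ge1$. By substituting hierarchies of height $O(\log2k)$ and size $(2M)^{O(\log2k)}$, one can construct $X,Y$ with the following properties.*

1. *If $X_0$ has an injective typed packing into $Y_0$, then $\operatorname{cong}(X,Y)=1$.*
2. *If $\operatorname{cong}(X,Y)\le M$, then $X_0$ has a typed packing into $Y_0$ of congestion at most $M$.*

*Proof.* Let $A=M+1$ and $l=\lceil\log2k\rceil$. Since $\binom{2l}{l}\ge2k$, we can choose distinct $l$-element subsets $S(j,\beta)$ of $\{1,\dots,2l\}$, for $1\le j\le k$ and $\beta\in\{0,1\}$.

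For such a set $S$, the *block* $B_S$ is a row of $A^{2l+1}$ elements forming one $(2l+1)$-class. For $1\le i\le2l$, its $i$-classes are consecutive segments, of length $A^{i+1}$ if $i\in S$ and $A^i$ otherwise. These partitions are nested.

Write each type as a word $\tau\in\{0,1\}^k$. The *key* of $\tau$ consists of the $k$ blocks $B_{S(j,\tau_j)}$, at level $2l+2$ from one another. Substitute for each element the key of its type. Property 1 is immediate.

For property 2, suppose that a packing sends a key of type $\tau$ into a key of type $\tau'$, with $\tau_j\ne\tau'_j$. The block $B_S$ with $S=S(j,\tau_j)$ goes into a single block $B_{S'}$, and $S'\ne S$. Pick $i\in S\setminus S'$. An $i$-class of size $A^{i+1}$ then goes into an $i$-class of size $A^i$, so the congestion is at least $A$.

A packing of congestion at most $M$ therefore induces a typed packing of $X_0$ into $Y_0$. All keys have the same size, so the induced packing also has congestion at most $M$. ∎

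### 3.2 From packings to mappings

**Lemma 5.** *Let $X,Y$ be hierarchies of height at most $H_0$. Let $M\ge1$ and $\rho=2^r$, where $r\ge0$ is an integer, and assume that $B=M\rho\ge2$. One can construct a pipeline and a hierarchical platform of speed ratio $\rho$, with $N=(|X|+|Y|)M(1+r\rho)$ and integer data at most $B^{H_0+r+1}$, such that:*

1. *if $\operatorname{cong}(X,Y)=1$, some interval mapping has period at most $3$;*
2. *if $\operatorname{cong}(X,Y)>M$, every interval mapping has period at least $B$.*

*When $\rho=1$, all weights and speeds equal $1$, and property 2 holds for general mappings.*

*Proof.* We define a *gadget* whose elements have a rank and a size:

- there are $M$ elements of rank $0$ and size $\rho$;
- for $1\le j\le r$, there are $M\rho$ elements of rank $j$ and size $2^{j-1}$.

Two distinct elements of ranks $j,j'$ are at level $1+\max(j,j')$. For $1\le j\le r+1$, the elements of rank less than $j$ have total size $M\rho\,2^{j-1}$. In particular, the gadget has total size $M\rho^2$.

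Substitute this gadget for every element of $X$ and $Y$, with $g=r+1$. We obtain $X'$ and $Y'$, of height at most $H=H_0+r+1$.

The stages are the elements of $X'$, with their sizes as weights. We order them so that every class is contiguous and ranks are non-decreasing within each gadget. The processors are the elements of $Y'$, with their sizes as speeds. Set
$$\delta_i=B^{H-\lambda(i,i+1)},\qquad b_{u,v}=B^{H-\lambda(u,v)} .$$
The platform is hierarchical. Whenever $a(i)\ne a(i+1)$, we have
$$c_i=B^{\lambda(a(i),a(i+1))-\lambda(i,i+1)} .$$

Suppose first that $X$ has an injective packing into $Y$. Map each gadget identically onto its image. Every processor gets at most one stage, and every computation or communication takes time at most $1$. The period is at most $3$.

Suppose now that a mapping $a$ has period less than $B$. Then $\lambda(a(i),a(i+1))\le\lambda(i,i+1)$ for all $i$. Classes are contiguous, so $\lambda(i,i')=\max_{i\le l<i'}\lambda(l,l+1)$ for $i<i'$. By (1), $a$ is a packing of $X'$ into $Y'$, and it induces a packing $f$ of $X$ into $Y$. We show that $f$ has congestion at most $M$.

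If $\rho=1$, a gadget of $M$ processors that received more than $M$ gadgets of $M$ stages would contain a processor with more than $M=B$ stages. This is impossible.

For general $\rho$, assume that $a$ is an interval mapping, and consider the first stage of a gadget. Suppose that it is on a processor $u$ of rank $j\ge1$. The stages of rank less than $j$ in its gadget are at level at most $j$ from it. Every processor other than $u$ is at level more than $j$ from $u$. So all these stages are on $u$, where they take time $M\rho2^{j-1}/2^{j-1}=B$. This is impossible, so every first stage is on a processor of rank $0$.

A processor holding two first stages would hold the whole of the earlier gadget, which takes time at least $M\rho^2/\rho=B$. Hence distinct first stages use distinct processors of rank $0$. Each gadget of $Y'$ has only $M$ such processors, so $f$ has congestion at most $M$. ∎

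We use ETH [14] in the form that 3-SAT on $n'$ variables has no deterministic $2^{o(n')}$-time algorithm.

**Theorem 1.** *Assume ETH. For every $C\ge1$ there is $c>0$ such that the following holds for every fixed $\rho\ge1$. No algorithm running in time $2^{O(\log^CN)}$ approximates the optimal period of an interval mapping within*
$$c\,\rho\,\frac{\log^2N}{\log\log N}$$
*on hierarchical platforms of speed ratio at most $\rho$, even if all data are integers polynomially bounded in $N$.*

*For $\rho=1$, this holds with unit weights and speeds. In that case it also holds for general mappings, even if the output is compared only with the best interval mapping.*

*Proof.* At the cost of halving $c$, assume that $\rho$ is a power of two. A 3-SAT formula on $n'$ variables reduces to a triple system with $\nu=O((n')^\beta)$ vertices, for an absolute constant $\beta\ge1$. We may assume that $\nu$ is large in terms of $\rho$ and $C$.

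Let $\varepsilon=1/(2\beta C)$ and $h=\lceil\nu^\varepsilon\rceil$. Apply Lemma 3, then Lemma 4 with $k=O(h\log\nu)$, then Lemma 5. The keys have height $O(\log\nu)$ and size $\nu^{O(\log\nu)}$. Consequently, the construction takes time $\nu^{O(h)}$, and
$$\nu^h\le N\le\nu^{O(h)},\qquad H=O(h),$$
with absolute constants. The data are at most $(M\rho)^{O(h)}=N^{O(1)}$.

The optimal period is at most $3$ in the positive case and at least $M\rho$ in the negative case. Since $\log\log N\ge\log h\ge\varepsilon\log\nu$, we have
$$\frac{\log^2N}{\log\log N}=O\Big(\frac{h^2\log\nu}{\varepsilon}\Big)=O(M/\varepsilon).$$
If $c$ is a small enough absolute multiple of $\varepsilon$, the assumed algorithm distinguishes the two cases. It then decides the formula in time $2^{O((h\log\nu)^C)}=2^{o(n')}$, contradicting ETH. The statements for $\rho=1$ follow from the last sentence of Lemma 5. ∎

The optimal period lies between $W/(ps_{\max})$ and $W/s_{\max}$. So placing the whole pipeline on the fastest processor is a $p$-approximation. With unrestricted speeds, interval mappings allow essentially nothing better.

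**Theorem 2.** *For every $0<\varepsilon<1$, it is NP-hard to approximate the optimal period of an interval mapping on hierarchical platforms within $N^{1-\varepsilon}$.*

*Proof.* Take an instance of 3-Partition, which is strongly NP-complete [10]. It has $3q$ integers, written in unary, strictly between $\Sigma/4$ and $\Sigma/2$, with sum $q\Sigma$. Let $X$ have one 1-class for each integer, of that size. Let $Y$ have $q$ 1-classes of size $\Sigma$. Distinct 1-classes are at level 2. Then $\operatorname{cong}(X,Y)=1$ if and only if the instance has a solution.

Put $N_0=|X|+|Y|$. Apply Lemma 5 with $M=1$ and with $\rho$ the least power of two that is at least $N_0^{2/\varepsilon}$. The reduction is polynomial, and the gap is $\rho/3$. Since $N\le\rho^{1+\varepsilon/2}(1+\log\rho)$, the gap exceeds $N^{1-\varepsilon}$ for large $N_0$. ∎

## 4 Approximation algorithms

The algorithms receive a target period $T$ and a target latency $L$. We state their guarantees under the promise that a mapping meeting both targets exists. A mapping is *admissible* if $c_i\le T$ for all $i$.

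Each algorithm also approximates the period alone. Run it with $T=2^jW/(ps_{\max})$ for $0\le j\le\lceil\log p\rceil$ and $L=W/s_{\min}+nT$, and keep the best output. Running times omit a factor polynomial in the length of the input.

### 4.1 Rounding on a tree of choices

A *choice tree* is a rooted tree whose nodes are alternately *options* and *choices*. The root is an option. The children of a choice are its options. An option either has child choices or is *terminal*. A terminal option $e$ has a nonnegative cost and a nonnegative load $\ell_u(e)$ on each processor $u$.

A terminal option has height $0$. The height of any other option is one more than the largest height of an option of its child choices, or $1$ if there is no such option.

A *selection* consists of the root and, recursively, one option from each child choice of a selected option. Its cost and loads are the sums over its terminal options.

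The next lemma is a version of the rounding method of [12, 15]. We prove the deterministic form that we need.

**Lemma 6.** *Suppose that a choice tree of height at most $D\ge1$ has a selection with all loads at most $1$ and cost at most $L$. In time polynomial in the size of the tree, one can find a selection with all loads at most $(2D+1)\ln(4p)$ and cost at most $2L$.*

*Proof.* Introduce a variable $y_o\ge0$ for each option, equal to $1$ at the root. For each child choice of $o$, require the variables of its options to sum to $y_o$. Require also
$$\sum_e y_e\operatorname{cost}(e)\le L,\qquad\sum_{e\text{ in the subtree of }o}y_e\,\ell_u(e)\le y_o\quad\text{for all }o,u,$$
where $e$ ranges over terminal options. The promised selection shows that this linear program is feasible. Solve it.

Now select at random from the root down. When $o$ is selected, each child choice independently picks its option $o'$ with probability $y_{o'}/y_o$. An option $o$ is selected with probability $y_o$, so the expected cost is at most $L$.

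Fix $u$, and condition on the selection of $o$. The expected load on $u$ from the subtree of $o$ is some $\mu_o\le1$. Let $\Pi_u(o)$ be the product of $1+\ell_u(e)/(2D)$ over the selected terminal options in this subtree. We claim that, if $o$ has height at most $j\le D$, then
$$\mathbb E\,\Pi_u(o)\le1+\frac{\mu_o}{2D-j}.$$
This is clear for terminal options. Otherwise put $\alpha=1/(2D-j+1)$. The child choices are independent, and their expected loads sum to $\mu_o$. Induction and convexity give
$$\mathbb E\,\Pi_u(o)\le e^{\alpha\mu_o}\le1+(e^\alpha-1)\mu_o\le1+\frac{\alpha}{1-\alpha}\,\mu_o,$$
which is the claim.

At the root, $\mathbb E\,\Pi_u\le2$. Hence
$$\Psi=\frac{\operatorname{cost}}L+\frac1{2p}\sum_u\Pi_u$$
has expectation at most $2$. Its conditional expectations can be computed bottom-up. Fixing the choices one at a time from the top, we find a selection with $\Psi\le2$ that uses only options with $y_o>0$.

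This selection has cost at most $2L$, and $\Pi_u\le4p$ for all $u$. Its terminal options have $\ell_u(e)\le1$, so $1+\ell_u(e)/(2D)\ge(1+1/(2D))^{\ell_u(e)}$. Since $\ln(1+1/(2D))\ge1/(2D+1)$, the bound on the loads follows. ∎

A first application needs no assumption on the bandwidths.

**Theorem 3.** *On an arbitrary platform, suppose that some mapping has $T_{\rm period}\le T$ and $T_{\rm latency}\le L$. In time $2^{O(\log^3N)}$, one can find an admissible general mapping with*
$$T_{\rm period}=O(\log^2N/\log\log N)\,T\qquad\text{and}\qquad T_{\rm latency}\le2L .$$

*Proof.* Add a dummy stage $0$, and let $q=\max(2,\lceil\log N\rceil)$. The first choice selects $a(0)$ and $a(n)$. Every other choice is labelled by two indices $i<j$ and by the processors $u=a(i)$ and $v=a(j)$.

If $j>i+1$, cut $[i,j]$ into $\min(q,j-i)$ parts of nearly equal length. An option assigns processors to the cut points, and has one child choice for each part.

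If $j=i+1$, there is one terminal option when $\delta_id(u,v)\le T$, and none otherwise. It puts load $\delta_id(u,v)/T$ on each of $u$ and $v$, and further load $w_j/(s_vT)$ on $v$. Its cost is $\delta_id(u,v)+w_j/s_v$.

Selections describe exactly the admissible mappings. The largest load is $T_{\rm period}/T$, and the cost is $T_{\rm latency}$. The height is $D=O(\log N/\log\log N)$, and the size is $(qp^q)^{O(D)}=2^{O(\log^3N)}$. Apply Lemma 6. ∎

By Lemma 1, the period in Theorem 3 is achieved by a schedule up to a factor 2. The latency bound of this theorem ignores waiting times.

On hierarchical platforms, a choice tree of polynomial size is available. The reason is that the admissible mappings are the paths of a graph of treewidth two.

**Lemma 7.** *On a hierarchical platform, suppose that some mapping $a^*$ has period at most $T$ and latency at most $L$. For some $K=O(\log^2N)$ with $K\ge1$, one can find in polynomial time an admissible mapping $a$ with $\Lambda(a)\le2L$, in which each processor computes for time at most $KT$.*

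*If $a^*$ is an interval mapping, one can also ensure that each processor has at most $K$ intervals.*

*Proof.* **A layered graph.** For $0\le k\le n$, the relation $\delta_kd(u,v)\le T$ is an equivalence relation on the processors, by (1). Write $[u]_k$ for the class of $u$. A larger $\delta_k$ gives a finer partition.

Let $G$ have a vertex $(k,Q)$ for each $k$ and each class $Q$ of the $k$-th relation. For each stage $i$ and processor $u$, add an arc from $(i-1,[u]_{i-1})$ to $(i,[u]_i)$. Layers $0$ and $n$ each have one vertex, the source and the sink. Paths from source to sink correspond to admissible mappings.

The undirected graph underlying $G$ has treewidth at most two. To see this, eliminate layers $1,\dots,n-1$ in non-increasing order of $\delta_k$. Maintain the invariant that edges join only intersecting classes in consecutive surviving layers.

When layer $k$ is eliminated, its partition refines those of the two adjacent surviving layers. So $(k,Q)$ has at most one neighbour in each of them, namely the class containing $Q$. Deleting $(k,Q)$ and joining these two classes preserves the invariant. Every vertex is thus eliminated with at most two neighbours, which proves the bound on the treewidth.

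**An elimination tree.** Every graph of treewidth at most two has a set of at most three vertices whose removal leaves components with at most half of the vertices (see [8]). Find such a set by exhaustive search and arrange it in a chain. Then treat each component recursively, and hang the resulting trees below the chain.

This gives a rooted tree $\mathcal E$ on $V(G)$, of height $D\le3\log|V(G)|+3=O(\log N)$. Call two vertices *comparable* if one is an ancestor of the other in $\mathcal E$. The ends of every arc are comparable. In any path whose consecutive vertices are comparable, a vertex of least depth is an ancestor of all the others. We call it the *top* of the path.

**Pieces.** A *piece* is a triple $(i,j,u)$ with $i<j$ and $w_{i+1}+\dots+w_j\le Ts_u$. It represents stages $i+1,\dots,j$ placed on $u$. View it as an arc from $(i,[u]_i)$ to $(j,[u]_j)$.

Let $G'$ consist of the pieces whose ends are comparable. Every source–sink path in $G'$ describes an admissible mapping.

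All one-stage pieces belong to $G'$, so $a^*$ gives a source–sink path in $G'$. If $a^*$ is an interval mapping, there is also such a path with *at most two pieces per processor*. Indeed, each interval of $a^*$ is a path in $G$. Cutting this path at its top gives at most two pieces, and both have comparable ends.

**The choice tree.** Each choice asks for a path in $G'$ between two vertices $x,y$. The first choice asks for a path from source to sink. A choice has two kinds of options:

- a terminal option for each piece of $G'$ from $x$ to $y$, with its computing time as cost;
- an option for each *pivot* $z$, with child choices for $(x,z)$ and $(z,y)$.

A pivot must lie in a layer strictly between those of $x$ and $y$. It must also be a proper descendant, in $\mathcal E$, of the preceding pivot on the branch, if there is one.

Every selection describes a source–sink path of $G'$. Conversely, every such path arises from a selection: always pivot on the top of the interior vertices of the current subpath.

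The pivots on a branch form a descending chain in $\mathcal E$, so the height is $O(D)$. A choice is determined by its last pivot, by the set of earlier pivots, and by the sequence of left and right turns. The earlier pivots are ancestors of the last one. So there are $O(4^D|V(G)|)$ choices, and the tree has polynomial size.

For the first statement, give each piece a load on its processor equal to its computing time divided by $T$. For the second, give it load $1/2$ on its processor. In each case, the corresponding path of $a^*$ has loads at most $1$ and cost at most $L$. Lemma 6 gives the result, since every piece takes time at most $T$. ∎

### 4.2 Interval mappings

A hierarchical platform allows us to drop processors from a mapping without creating a long communication.

**Lemma 8.** *Let $a$ be admissible on a hierarchical platform, and let $i_1<\dots<i_m$ be stages. The pipeline can be cut into consecutive blocks $I_1,\dots,I_m$, with $i_r\in I_r$, so that mapping each $I_r$ onto $a(i_r)$ is admissible.*

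*Proof.* Between $i_r$ and $i_{r+1}$, cut after a stage $k\in[i_r,i_{r+1})$ with least $\delta_k$. By (1),
$$\delta_k\,d(a(i_r),a(i_{r+1}))\le\max_{i_r\le l<i_{r+1}}\delta_l\,d(a(l),a(l+1))\le T.\qquad∎$$

From now on, we lay the stages end to end on $[0,W]$, stage $i$ occupying length $w_i$. A stage *overlaps* a segment if their intersection has positive length.

**Theorem 4.** *On a hierarchical platform, suppose that some mapping, not necessarily an interval mapping, has period at most $T$ and latency at most $L$. One can find an interval mapping with latency at most $8L$ and period*

- *$O(\rho\log^2N)\,T$, in polynomial time;*
- *$O(\rho\log^2N/\log\log N)\,T$, in time $2^{O(\log^3N)}$.*

*Proof.* Lemma 7 or Theorem 3 gives an admissible mapping $a$ with $\Lambda=\Lambda(a)\le2L$, in which each processor computes for time at most $P$. Here $P\ge T$, and $P/T$ is $O(\log^2N)$ or $O(\log^2N/\log\log N)$, respectively.

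Let $\omega=Ps_{\max}$. If $W<\omega$, use the fastest processor alone. Its period and latency are $W/s_{\max}\le\min(P,\Lambda)$.

Otherwise let $m=\lfloor W/\omega\rfloor$, which is at most $p$, and let $J_r=[(r-1)\omega,r\omega]$ for $1\le r\le m$. Let $x_{r,u}$ be the fraction of $J_r$ occupied by stages that $a$ places on $u$. Then
$$\sum_ux_{r,u}=1,\qquad\sum_rx_{r,u}\le\frac{Ps_u}\omega\le1,\qquad\sum_{r,u}x_{r,u}\frac\omega{s_u}\le\Lambda .$$
The bipartite matching polytope is integral. So a minimum-cost matching gives distinct processors $u_1,\dots,u_m$ with $x_{r,u_r}>0$ and $\sum_r\omega/s_{u_r}\le\Lambda$.

Choose a stage $i_r$ that overlaps $J_r$ and has $a(i_r)=u_r$. These stages are distinct and increasing. Lemma 8 turns them into an admissible interval mapping.

The block $I_r$ contains neither $i_{r-1}$ nor $i_{r+1}$, and $W<(m+1)\omega$. Hence $I_r$ lies in $[(r-2)\omega,(r+1)\omega]$ and has weight at most $3\omega$. The period is therefore at most $3\rho P+2T$.

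Finally, $mT\le mP\le W/s_{\max}\le\Lambda$. The latency is at most $3\Lambda+mT\le4\Lambda\le8L$. ∎

### 4.3 Several intervals per processor

Lemma 7 already removes the factor $\rho$ from the period. However, intervals that share a processor delay one another, so the true response time may greatly exceed $T_{\rm latency}$. Lemma 1 charges a constant number of periods to each interval. We therefore reduce the number of intervals until this charge is comparable to the computing time.

**Lemma 9.** *On a hierarchical platform, let $a$ be an admissible mapping in which each processor has at most $K$ intervals and computes for time at most $P$. In polynomial time, one can find an admissible mapping in which each processor has at most $K$ intervals and computes for time at most $15P$, with at most $1+24\Lambda(a)/P$ intervals in total.*

*Proof.* Merge each interval of $a$ into one stage. Each processor then has at most $K$ stages. For $x\in[0,W]$, let $s(x)$ be the speed of the processor of the stage at $x$. Thus $\Lambda=\Lambda(a)=\int_0^Wdx/s(x)$.

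A *cell of generation $j$* is one of the $2^j$ closed dyadic segments of $[0,W]$ of length $W2^{-j}$. A cell $J$ is *bad* if $s(x)<|J|/P$ on more than half of it. Let $\beta_j$ be the number of bad cells of generation $j$. Summing a geometric series gives
$$\sum_j\beta_j\le\int_0^W\ \sum_{J\ni x,\ |J|>Ps(x)}\frac2{|J|}\,dx\le\frac{4\Lambda}P. \tag{3}$$

**A balanced partition.** A partition of $[0,W]$ into cells is *valid* if it has no bad cell and the lengths of neighbouring cells differ by a factor at most 2. Every sufficiently fine uniform partition is valid.

Start with the single cell $[0,W]$. Repeatedly halve a cell that is bad or is more than twice as long as a neighbour. Each such step is forced, so every valid partition refines the current one. The process therefore ends with the coarsest valid partition $\mathcal P$.

Let $n_j$ be the number of halved cells of generation $j$. A *run* is a maximal sequence of consecutive halved cells of one generation. We make two observations.

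*Every run contains a bad cell.* Let the cells of the run have length $l$. A cell of length $l$ adjacent to the run was not halved. It cannot lie inside a longer member of $\mathcal P$, because that member would have a neighbour of length at most $l/2$. So it belongs to $\mathcal P$. If the run had no bad cell, undoing all the halving inside it would give a coarser valid partition.

*A halved cell $J$ of generation $j$ that is not bad intersects a halved cell of generation $j+1$.* Otherwise both halves of $J$ belong to $\mathcal P$, and the members of $\mathcal P$ adjacent to $J$ have length at least $|J|/2$. By validity, these members have length at most $|J|$. Merging the two halves would give a coarser valid partition.

A run of $r$ cells of generation $j+1$ intersects at most $r/2+2$ cells of generation $j$. The two observations yield
$$n_j\le\beta_j+\tfrac12n_{j+1}+2\beta_{j+1}.$$
Summing over $j$ and using (3), we get
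$$|\mathcal P|-1=\sum_jn_j\le6\sum_j\beta_j\le24\Lambda/P .$$
Since $\Lambda\le pP$, the construction is polynomial.

**Choosing processors.** Regard $J\in\mathcal P$ as a job that takes time $|J|/s_u$ on processor $u$. Assign it fractionally to the processors with $s_u\ge|J|/P$, in proportion to the length that their stages occupy in $J$. These stages occupy at least half of $J$. So every processor has fractional load at most $2P$, and every job–processor pair that is used takes time at most $P$.

The rounding theorem of Shmoys and Tardos [17] converts a fractional assignment, in polynomial time, into an integral one on the same support. Each load increases by at most the largest time in the support. We obtain an assignment with loads at most $3P$.

Let each cell choose a stage that overlaps it and that $a$ places on the cell's assigned processor. The chosen stages are in non-decreasing order. Apply Lemma 8 to the distinct chosen stages. This gives at most $|\mathcal P|$ intervals, and at most $K$ on each processor.

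The block of a chosen stage is contained in the cells that chose it, together with one neighbouring cell on each side. By validity, its weight is at most five times the total length of the cells that chose it. Each processor therefore computes for time at most $15P$. ∎

**Theorem 5.** *On a hierarchical platform with arbitrary speeds, suppose that some interval mapping has period at most $T$ and latency at most $L$. In polynomial time, one can find a mapping with $O(\log^2N)$ intervals per processor, and a periodic one-port schedule for it, with period $O(\log^2N)\,T$ and response time $O(L)$ for every data set.*

*Proof.* Take $K$ from Lemma 7, and let $P=KT$. If $L\le P$, use the fastest processor alone, since $W/s_{\max}\le L\le P$.

Otherwise apply the second part of Lemma 7, and then Lemma 9. The resulting mapping has $m\le1+48L/P\le49L/P$ intervals. Each processor computes for time at most $15P$ and communicates for time at most $2KT=2P$. Lemma 1 gives a schedule of period $34P$ and response time at most $68mP=O(L)$. ∎

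By the last statement of Theorem 1, under ETH the period factor in Theorem 5 is optimal up to $O(\log\log N)$, even if the latency is unconstrained.

## 5 Related work

Subhlok and Vondran [18] studied the trade-off between period and latency on homogeneous platforms. The paper [3], from which we take the model and the question, treats different speeds with identical links.

For fully heterogeneous platforms, an integer program for the bi-criteria problem appears in [2]. With the latency as the only criterion, general mappings are optimized by a shortest path in a layered graph [4]. Interval mappings admit no constant-factor approximation of the latency unless P = NP [5]. That result concerns arbitrary bandwidths, whereas our lower bounds concern the period and hold under the restriction (1). Agrawal, Benoit, Magnan and Robert [1] study how to schedule a given mapping, and Lemma 1 is an elementary result of that kind.

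The closest algorithmic work is that of Li, Xu and Zhang [15] on the robust path problem, which asks for a path minimizing the largest of several costs. They obtain a ratio equal to a product of two logarithms, in quasi-polynomial time in general and in polynomial time for bounded treewidth. Lemma 6 follows their approach and the exponential-moment analysis of Guo et al. [12]. Theorem 3 is a direct application of this method, with the wide branching that Grandoni, Laekhanukit and Li [11] use to save a factor $\log\log N$.

Our additions on the algorithmic side are the treewidth-two description of admissible mappings, the control of the number of intervals, and the conversions of Sections 4.2 and 4.3. The graded partition in Lemma 9 is a one-dimensional analogue of the balanced quadtrees of mesh generation [7].

On the hardness side, Chekuri and Khanna [9] reduce graph colouring to vector scheduling, and one level of Lemma 3 is in that spirit. Halperin and Krauthgamer [13] obtained nearly squared-logarithmic hardness for Group Steiner Tree by recursive composition. A threshold of order $\log^2/\log\log$ for quasi-polynomial algorithms was established for Directed Steiner Tree in [11], under different assumptions. We borrow from these papers the idea of composing an instance recursively, with a subexponential total size. Lemma 2 uses the fourth moment method [6].

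Our reduction has to enforce all its constraints through bandwidths, since any stage may run on any processor. This is the role of Lemmas 4 and 5.

## 6 Conclusion

We have determined, under ETH and for quasi-polynomial algorithms, the approximability of the period of interval mappings on hierarchical platforms. For every fixed speed ratio $\rho$, it is of order $\rho\log^2N/\log\log N$. Polynomial time comes within a factor $\log\log N$ of this bound, and a latency constraint can be met up to a constant.

The two factors have different causes. The squared logarithm comes from the nested bandwidths, and is present with identical processors. The factor $\rho$ comes from the interval rule, and disappears once a processor may take a polylogarithmic number of intervals.

Several questions remain. We do not know whether the factor $\log\log N$ can be saved in polynomial time, or whether the latency bound can be met exactly. Our lower bound uses hierarchies whose depth grows with $N$, so better ratios may be possible at bounded depth. The algorithms do not account for contention on links shared by several communications. Finally, we have not optimized the constants or evaluated the algorithms experimentally.
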